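# Finite-Sample Dominance of a Smooth Estimator of Mean Residual Life for Log-Concave Life Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a moving average of the empirical mean residual life, with a data-driven window, improves on it in finite samples. For a complete sample of any size $n\ge3$, the mean squared error is strictly smaller for every life distribution $F$ with a log-concave density, at every age with $0<F(x)<1$. The window involves one absolute constant, which we do not evaluate and which can be dropped when $n\overline F(x)$ is large. From the median onward, as long as $n\overline F(x)\ge1$, the relative gain is at least of order $(n\overline F(x))^{-1/3}$, and no estimator can guarantee a larger order. The empirical estimator is admissible in the same class if $n\le2$, and in the increasing failure rate class for every $n$. Any estimator that is never worse over the log-concave class must keep the jump at the first failure time. Ours has no other jump.

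## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from an absolutely continuous life distribution $F$, with order statistics $X_{(1)}<\dots<X_{(n)}$, and let $\overline F=1-F$. At an age $x$ with $\overline F(x)>0$, the mean residual life (MRL) is $e(x)=E(X_1-x\mid X_1>x)$. For real $t$, put

$$N(t)=\#\{i:X_i>t\},\qquad S(t)=\sum_{i=1}^n(X_i-t)_+ .$$

The empirical estimator of Yang (1978) is

$$e_n(x)=S(x)/N(x), \tag{1.1}$$

with $e_n(x)=0$ if $N(x)=0$. It jumps at every failure time but the last, although $e$ is continuous.

Many smooth replacements for (1.1) have been proposed. Na, Kim and Park obtain one from the piecewise linear failure rate estimate of Klotz (1982). They prove that it has the same limit law as $e_n$, and their Weibull and gamma simulations suggest that its mean squared error (MSE) is smaller. Other smoothers are studied by Guillamón, Navarro and Ruiz (1998), Chaubey and Sen (1999), Abdous and Berred (2005), and Fauzi and Maesono (2020). The MSE comparisons in this literature rest on simulation, or on expansions as $n\to\infty$ with $F$ and $x$ fixed. They do not show that smoothing is safe at a given sample size when $F$ is unknown.

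The closest earlier results concern the distribution function. Read (1972) shows that interpolation improves on the empirical distribution function when $n$ is large enough for the given $F$, and for every $n$ when $F$ is uniform. Reiss (1981) and Falk (1983) compute asymptotic deficiencies relative to kernel estimators. Golubev and Levit (1996) obtain second-order minimax results. For losses integrated over $x$, Cohen and Kuo (1985) prove admissibility theorems, and Brown (1988) and Yu (1989) prove inadmissibility theorems.

In this paper we ask whether a smooth estimator can have smaller MSE than $e_n$ at a fixed sample size, at each age, and throughout a nonparametric class. For the class of log-concave densities, which contains all four distributions simulated by Na, Kim and Park, the answer is yes exactly when $n\ge3$. No bound on a derivative or on the scale is needed, and neither tail is excluded. For the larger increasing failure rate (IFR) class, the answer is no for every $n$. We know of no earlier finite-sample dominance theorem for a smoothed MRL estimator.

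Section 2 defines the estimator and states the results. Section 3 contains the proofs, and Section 4 illustrates the size of the gain.

## 2. The Proposed Estimator

For $x<X_{(n)}$, define $\rho(x)>0$, $\nu(x)$ and $T(x)$ by

$$S(x-\rho(x))=2S(x),\qquad \nu(x)=\frac{S(x)}{\rho(x)},\qquad T(x)=\frac1n\sum_{i=1}^n(x-X_i)_+ .$$

Thus $\rho$ is the distance one must go back from $x$ to double the total remaining life. The number $\nu$ is the average of $N(t)$ over $[x-\rho,x]$, a continuous version of the number at risk. In particular,

$$N(x)\le\nu(x)\le N(x-\rho(x)),\qquad \rho(x)\le e_n(x). \tag{2.1}$$

For $0<a\le1$, let

$$h(x)=\min\{a,\ \nu(x)^{-1/3}\}\,\min\{\rho(x),\ T(x)\}, \tag{2.2}$$

with $h(x)=0$ for $x\ge X_{(n)}$. Our estimator is

$$\tilde e_a(x)=\frac12\int_{-1}^1e_n(x+uh(x))\,du. \tag{2.3}$$

Local smoothing of $e_n$ is not new; see Abdous and Berred (2005). The new ingredient is the window (2.2). The cap $a$ has no effect when at least $a^{-3}$ items are at risk, and $\tilde e_1$ is the estimator without a cap.

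**PROPOSITION 2.1** Let $n\ge2$ and $a\le1/4$. Then $\tilde e_a\ge0$ and $x+\tilde e_a(x)$ is nondecreasing, as is required of an MRL function. Moreover, $\tilde e_a$ is continuous except at $X_{(1)}$.

We use the following assumptions.

A1. $F$ has a density $f$ that is positive on $J=\{t:0<F(t)<1\}$ and zero elsewhere.

A2. The failure rate $f/\overline F$ is nondecreasing on $J$.

A3. The reversed failure rate $f/F$ is nonincreasing on $J$.

These are the bi-log-concave distributions of Dümbgen, Kolesnyk and Wilke (2017). They include every distribution with a log-concave density (Bagnoli and Bergstrom, 2005). For an estimator $\delta$, write $R(\delta)=E_F(\delta(x)-e(x))^2$. Risks are considered only when $\overline F(x)>0$.

**THEOREM 2.1** There are absolute constants $a_0,c,k_0>0$ such that the following holds for every $n\ge3$, every $F$ satisfying A1–A3, and every age $x$ with $\overline F(x)>0$.

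(i) If $0<a\le a_0$, then

$$R(\tilde e_a)\le\left\{1-c\,a\,F(x)^2\,\frac{(n\overline F(x))^2}{(1+n\overline F(x))^{7/3}}\right\}R(e_n).$$

(ii) If $n\overline F(x)\ge k_0$, then

$$R(\tilde e_1)\le\left\{1-c\,F(x)^2\,(n\overline F(x))^{-1/3}\right\}R(e_n).$$

The next theorem shows that the order of this gain cannot be improved, from the median to the extreme upper tail.

**THEOREM 2.2** There is an absolute constant $C$ with the following property. Let $x>0$ and $1/n\le q\le1/2$. For every estimator $\delta$ there is a life distribution with a log-concave density and $q/2\le\overline F(x)\le3q/2$ for which

$$R(\delta)\ge\{1-C(nq)^{-1/3}\}R(e_n).$$

Neither $n\ge3$ nor A3 can be removed from Theorem 2.1, whatever estimator is used.

**THEOREM 2.3** Fix $x>0$. Suppose that either

(i) $n\le2$, and $R(\delta)\le R(e_n)$ for all life distributions with log-concave densities; or

(ii) $n\ge1$, and $R(\delta)\le R(e_n)$ for all life distributions satisfying A1 and A2.

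Then $\delta(x)=e_n(x)$ for Lebesgue-almost every sample.

By (ii), $e_n(x)$ is admissible in every class of absolutely continuous life distributions that contains the IFR class. Examples are the decreasing MRL, new better than used, and new better than used in expectation classes.

Finally, the one remaining jump of $\tilde e_a$ is unavoidable.

**THEOREM 2.4** Let $n\ge2$. Let $\delta(x)$ be jointly measurable in $x$ and the sample, with one-sided limits in $x$. Suppose that $R(\delta)\le R(e_n)$ at all ages, for all life distributions with log-concave densities. Then, for Lebesgue-almost every sample,

$$\delta(X_{(1)}-)=e_n(X_{(1)}-),\qquad \delta(X_{(1)}+)=e_n(X_{(1)}+).$$

Hence, for each $n\ge2$, an estimator that is continuous at $X_{(1)}$ is worse than $e_n$ for some log-concave density and some age. This applies to the estimator of Na, Kim and Park and to the usual kernel estimators.

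## 3. Proof of Theorems

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The idea behind Theorem 2.1 is that a failure close to $x$ is almost equally likely to fall on either side of $x$. Averaging the two resulting values of $e_n$ therefore removes variance at little cost in bias. The work lies in making this uniform in $n$, $F$ and $x$.

**LEMMA 3.1** Put $Y_i=X_i-x$. The window $h$ is a continuous function of $(Y_1,\dots,Y_n)$. Where $S(x)>0$, it is piecewise smooth in each $Y_i$ and in $x$, with

$$\left|\frac{\partial h}{\partial Y_i}\right|\le\frac{2a}{\nu},\qquad \left|\frac{dh}{dx}\right|\le2a .$$

If $Y_i>0$ and $h>0$, then also $|\partial\log h/\partial Y_i|\le2/S(x)$.

**PROOF** Write $S=S(x)$. Continuity at $S=0$ follows from $h\le aS$. For $S>0$, differentiating $\sum(Y_i+\rho)_+=2\sum(Y_i)_+$ gives

$$\frac{\partial\rho}{\partial Y_i}=\frac{2\cdot1\{Y_i>0\}-1\{Y_i>-\rho\}}{N(x-\rho)},\qquad \frac{d\rho}{dx}=1-\frac{2N(x)}{N(x-\rho)} .$$

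By (2.1), $|\partial\rho/\partial Y_i|\le1/\nu=\rho/S$ and $|d\rho/dx|\le1$. Hence $|\partial\log\nu/\partial Y_i|\le2/S$ and $|d\log\nu/dx|\le2/\rho$. Also $|\partial T/\partial Y_i|\le1/n\le1/\nu$ and $|dT/dx|\le1$, and $T$ does not depend on the positive $Y_i$. The bounds follow from the product rule. □

**PROOF OF PROPOSITION 2.1** The function $v(t)=t+e_n(t)$ is nondecreasing, and

$$x+\tilde e_a(x)=\tfrac12\int_{-1}^1v(x+uh(x))\,du .$$

This is nondecreasing because $|dh/dx|\le1/2$. On $(X_{(1)},X_{(n)})$ the window is positive and continuous, so $\tilde e_a$ is continuous there. On that interval $h(x)\le a\min\{x-X_{(1)},X_{(n)}-x\}$. Near either endpoint the average is therefore taken over an interval on which $e_n$ is linear, and $\tilde e_a=e_n$. Outside the interval, $h=0$. □

We now prepare the proof of Theorem 2.1. If $F(x)=0$, the estimators agree almost surely, so assume $0<F(x)<1$. Both are equivariant, so we shift $x$ to $0$ and rescale to make $f(0)=1$. The observations are then $Y_1,\dots,Y_n$, and we call the positive ones survivors. Assume $a\le1/16$, and put

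$$p=F(0),\quad q=1-p,\quad s=pq,\quad e=e(0),\quad k=1+nq,$$

$$\alpha=\min\{a,k^{-1/3}\},\quad \eta=\frac{ns}{k},\quad b=\frac{\alpha se^2}{k^2},\quad G=nb\eta=\frac{\alpha\eta^2e^2}{k}.$$

Note that $\eta\le p$. Our aim is to show that $R(e_n)-R(\tilde e_a)\ge cG$.

**LEMMA 3.2** For all $y$, the number $f(y)-1$ lies between $-(F(y)-p)/q$ and $(F(y)-p)/p$, and

$$|f(y)-1|\le|F(y)-p|/s\le\exp(|y|/s)-1. \tag{3.1}$$

The laws of $Y_1$ given $Y_1>0$ and of $-Y_1$ given $Y_1\le0$ are IFR. They are stochastically smaller than the exponential laws with means $q$ and $p$, respectively. Both have mean at least $s/2$, and

$$1/q\le1/e\le1/q+1/s. \tag{3.2}$$

**PROOF** By A2 and A3, $f(y)$ lies between $\overline F(y)/q$ and $F(y)/p$. This is the first assertion, and Gronwall's inequality gives (3.1). The two conditional laws have nondecreasing failure rates starting at $1/q$ and $1/p$. This gives the stochastic bounds and $e\le q$.

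Concavity of $\log F$ and $\log\overline F$ gives

$$F(y)\le p\exp(y/p),\qquad \overline F(y)\le q\exp(-y/q). \tag{3.3}$$

Therefore

$$qe\ge\int_0^{p\log(1/p)}\{1-p\exp(y/p)\}\,dy=p\sum_{j\ge2}\frac{q^j}{j}\ge p\sum_{j\ge2}\frac{q^j}{2^{j-1}}=\frac{pq^2}{1+p}.$$

This proves (3.2) and $e\ge s/2$. Reflection gives the bound for the other mean. □

We use three standard facts.

* An IFR variable $Z$ satisfies $EZ^r\le r!(EZ)^r$ (Barlow and Proschan, 1975). By the Paley–Zygmund inequality, $Z$ exceeds half its mean with probability at least $1/8$. So does any average of independent copies of $Z$.
* A sum of independent indicators with mean $\mu$ has $L^r$ norm at most $C_r(\mu+\mu^{1/r})$.
* If $B$ is binomial $(j,q)$ with $\max(0,n-4)\le j\le n$, then for every integer $l$, positive or negative,

$$E(B+1)^l\le C_lk^l. \tag{3.4}$$

We shall leave out one or two observations. A *reduced sample* consists of $m=n-1$ or $m=n-2$ observations, and $E_m$ denotes expectation for it. Until further notice, $N(\cdot)$ and $S(\cdot)$ refer to the reduced sample, and

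$$N=N(0),\qquad K=m-N,\qquad S=S(0),\qquad \bar Y=S/N .$$

The quantities $\rho,\nu,T,h$ are computed after appending $n-m$ zeros to the reduced sample. Thus $h=0$ unless $N\ge1$ and $K\ge1$. The variables estimated below are taken to be zero outside that event.

Let $Y_*$ be the survivor with the smallest index. Let $I=[-2h,2h]$, and let $M$ be the number of points of the reduced sample in $I$. Put

$$\xi=\alpha+\frac Mk,\qquad \omega=\frac kN+\frac Nk,\qquad \chi=\begin{cases}1,&p\ge1/2,\\ K/n,&p<1/2.\end{cases}$$

We have $E[N\phi(N)]=mq\,E\phi(B+1)$ with $B$ binomial $(m-1,q)$. Similarly,

$$E[NK\phi(N)]=m(m-1)s\,E\phi(B+1) \tag{3.5}$$

with $B$ binomial $(m-2,q)$. These identities and (3.4) give, for each $j$,

$$E[\omega^j;N\ge1]\le C_j,\qquad E[\chi\omega^j;N\ge1]\le C_j\eta. \tag{3.6}$$

Let $v$ be a constant or a function of $N$. We write $U\preceq v$ if, for each integer $r\ge1$, there is a number $C_r$ depending only on $r$ such that

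$$E(|U|^r\mid N)\le C_r\,\omega^{C_r}v^r\qquad\text{whenever }a\le1/C_r .$$

Such bounds can be added and multiplied, by the Minkowski and Hölder inequalities. Only finitely many values of $r$ will be needed.

A random function $u$ is *flat of size $v$* if

$$\sup_I|u|\preceq v\qquad\text{and}\qquad \xi^{-1}\sup_I|u-u(0)|\preceq v .$$

Sums and products of flat functions are flat, with the sum or product of the sizes.

**LEMMA 3.3** We have

$$\bar Y\preceq e,\quad Y_*\preceq e,\quad h\preceq\alpha s\chi,\quad Y_*/S\preceq1/k,\quad \xi\preceq\alpha+1/k,$$

and $E(\xi^2\mid N)\le C\omega^Ca^{1/2}$. The functions $y$, $f(y)$, $S(y)$ and $1/(N(y)+j)$, $j=0,1,2$, are flat of sizes $e$, $1$, $ke$ and $1/k$, respectively.

**PROOF** All probabilities and norms in this proof are conditional on $N$. The first two bounds follow from the IFR moment inequality.

Put $\alpha_N=\min\{a,N^{-1/3}\}$, so that $\alpha_N\le\omega\alpha$. By (2.1), $h\le\alpha_N\min\{\bar Y,T\}$. Let $V=\bar Y/q$ if $p\ge1/2$, and $V=nT/(Kp)$ otherwise. By Lemma 3.2 and Jensen's inequality, $E\exp(V/2)\le2$. Also $h\le2\alpha_Ns\chi V$, which gives the bound on $h$. By (3.1),

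$$\sup_I|f-1|\le4\alpha_NV\exp(4aV)\preceq\alpha .$$

So $f$ is flat of size $1$. The function $y$ is flat of size $e$ because $h\le\alpha_N\bar Y$.

Next let $M_j=\#\{i\le m:|Y_i|\le4\alpha_Nsj\}$ and $\mu=\alpha_N(N+k)$. By (3.1), $M_j$ has mean at most $4j\mu\exp(4aj)$. If $j-1\le V<j$, then $M\le M_j$. Hence, for $a$ small in terms of $r$,

$$\|M\|_r\le\sum_{j\ge1}\|M_j\|_{2r}\,P(V\ge j-1)^{1/(2r)}\le C_r\big(\mu+\mu^{1/(2r)}\big).$$

Since $\mu\le\alpha k\omega^3$, both assertions about $\xi$ follow.

Let $B$ count the survivors that exceed $e/2$. It is binomial with $N$ trials and success probability at least $1/8$. Since $S\ge\max\{Y_*,Be/2\}$,

$$\frac{Y_*}S\le\frac{1+2Y_*/e}{1+B}\preceq\frac1k .$$

Because $2h\le\bar Y/2$, we have $S(2h)\ge S/2$. The Cauchy–Schwarz inequality then gives

$$\frac1{N(2h)}\le4\sum_{Y_i>0}\Big(\frac{Y_i}S\Big)^2\preceq\frac1k .$$

The remaining assertions follow because, for $y\in I$,

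$$|S(y)-S|\le2\alpha_N\bar Y(N+M),\qquad \left|\frac1{N(y)+j}-\frac1{N+j}\right|\le\frac{M}{N\,N(2h)} .\qquad\square$$

Define

$$\kappa(u)=\tfrac12\operatorname{sgn}(u)(1-|u|)_+,\qquad d(y)=\frac{S(y)}{N(y)(N(y)+1)},\qquad \Phi=\int\kappa(y/h)\,d(y)f(y)\,dy .$$

The function $d$ is flat of size $e/k$. Adding a point $z$ to the sample changes $d(y)$ to

$$d(y)+1\{z>y\}\,r_z(y),\qquad r_z(y)=\frac{z-y-2S(y)/N(y)}{(N(y)+1)(N(y)+2)} . \tag{3.7}$$

Suppose that $u$ is flat of size $v$, and that $\phi$ is odd, bounded by $1$ and zero outside $I$. Subtracting $u(0)$ from $u$ shows that

$$\Big|\int\phi u\Big|\le U\xi\qquad\text{with }U\preceq\alpha s\chi v. \tag{3.8}$$

In particular, $|\Phi|\le U\xi$ with $U\preceq\alpha s\chi e/k$. Therefore

$$n\Phi^2\preceq b\chi\,(ns\alpha^3+a). \tag{3.9}$$

We also note a consequence of Lemma 3.3, (3.6) and the conditional Cauchy–Schwarz inequality:

$$U\preceq b\chi\quad\text{implies}\quad E|U|\le Cb\eta\quad\text{and}\quad E(|U|\xi)\le Ca^{1/4}b\eta. \tag{3.10}$$

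The next lemma controls the correlation between the smoothing bias and the error of the empirical estimator.

**LEMMA 3.4** Let $m=n-1$. Let a superscript $-$ refer to the reduced sample of size $n-2$ obtained by deleting $Y_*$. Then

$$\Phi-\Phi^-\preceq\alpha s\chi e/k^2,\qquad \big|E_{n-1}[(\bar Y-e)\Phi]\big|\le Ca^{1/8}b\eta .$$

**PROOF** Given $N\ge2$, the smaller sample is a reduced sample with $N-1$ survivors, so Lemma 3.3 applies to it. If $N=1$, then $\Phi^-=0$. We claim that

$$|\Phi-\Phi^-|\le U\big(\xi+\xi^-+1\{Y_*\le h\}\big)\qquad\text{with }U\preceq\alpha s\chi e/k^2. \tag{3.11}$$

On the event $Y_*>S/4$, bound $\Phi$ and $\Phi^-$ separately by (3.8), and use $1\le4Y_*/S\preceq1/k$.

On the event $Y_*\le S/4$, Lemma 3.1 gives $|\log(h/h^-)|\le2\log\{S/(S-Y_*)\}$. Hence $h\le2h^-$ and $|\kappa(y/h)-\kappa(y/h^-)|\le CY_*/S$. By (3.7),

$$\Phi-\Phi^-=\int\{\kappa(y/h)-\kappa(y/h^-)\}\,d^-(y)f(y)\,dy+\int\kappa(y/h)\,1\{Y_*>y\}\,r^-_{Y_*}(y)f(y)\,dy .$$

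For the smaller sample, $d^-f$ and $r^-_{Y_*}f$ are flat of sizes $e/k$ and $e/k^2$. Apply (3.8) to the first integral. If $Y_*>h$, the indicator in the second integral can be dropped, and (3.8) applies again. If $Y_*\le h$, bound its integrand by the supremum. This proves (3.11), and with it the first assertion.

Given $N$, the survivors are independent with mean $e$, and $\Phi$ is symmetric in them. Therefore

$$E[(\bar Y-e)\Phi\mid N]=E[(Y_*-e)(\Phi-\Phi^-)\mid N].$$

Now $|Y_*-e|U\preceq b\chi$. By symmetry, $P(Y_*\le h\mid N)\le E(M\mid N)/N\le C\omega^Ca^{1/4}$. The second assertion follows from (3.11), the Cauchy–Schwarz inequality and (3.6). □

**LEMMA 3.5** For all $a$ below an absolute constant, uniformly in $n\ge3$, $F$ and $x$,

$$R(e_n)-R(\tilde e_a)=\frac n3E_{n-1}[h\,d(0)^2]-n(n-1)E_{n-2}\Phi^2+O(a^{1/8}G).$$

**PROOF** Let $h'$ and $d'$ denote $h$ and $d$ for the full sample. To the left of the largest observation, $t+e_n(t)$ is a step function with jump $d'(Y_i)$ at $Y_i$. The averaging interval does not reach the largest observation. Hence

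$$\tilde e_a(0)-e_n(0)=\sum_{i=1}^nw_i,\qquad w_i=\kappa(Y_i/h')\,d'(Y_i),$$

where $w_i=0$ unless $|Y_i|<h'$. By symmetry,

$$R(\tilde e_a)-R(e_n)=nE[2(e_n(0)-e)w_n+w_n^2]+n(n-1)E[w_{n-1}w_n]. \tag{3.12}$$

Condition on a reduced sample. Denote the omitted observations by $y$ and $z$, with $z=0$ if only one is omitted. Lemma 3.1 gives

$$|h'-h|\le2a(|y|+|z|)/\max\{N,1\}.$$

If $|y|,|z|<h'$, it follows that $h'\le2h$, so that $h>0$ and $y,z\in I$. Thus only $y,z\in I$ contribute to (3.12). For these points $|h'-h|\le8ah/N$. Replacing $h'$ by $h$ inside $\kappa$ therefore changes it by at most $Ca/N\preceq a/k$.

For the first term of (3.12), take $m=n-1$. Then $d'(y)=d(y)$ and

$$e_n(0)-e=\bar Y-e-1\{y>0\}g(y),\qquad g(y)=\frac{\bar Y-y}{N+1}.$$

Here $g$ is flat of size $e/k$, and $g(0)=d(0)$. Up to an error $\preceq ab\chi$, the conditional mean of $2(e_n(0)-e)w_n+w_n^2$ is

$$2(\bar Y-e)\Phi-2\int_0^h\kappa(y/h)g(y)d(y)f(y)\,dy+\int_{-h}^h\kappa(y/h)^2d(y)^2f(y)\,dy .$$

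We have $2\int_0^1\kappa=1/2$ and $\int_{-1}^1\kappa^2=1/6$. By flatness, the last two terms add up to $-h\,d(0)^2/3+U\xi$ with $U\preceq b\chi$. By (3.10) and Lemma 3.4, the first term of (3.12) equals

$$-\frac n3E_{n-1}[h\,d(0)^2]+O(a^{1/8}G).$$

For the second term, take $m=n-2$. In (3.7) we have $\sup_{y,z\in I}|r_z(y)|\preceq e/k^2$. So, uniformly on $I^2$, the product $w_{n-1}w_n$ differs from $\kappa(y/h)d(y)\kappa(z/h)d(z)$ by a variable $\preceq e^2/k^3$. Its conditional mean is therefore $\Phi^2+U$ with $U\preceq b\chi\alpha s/k$. By (3.10), $n^2E|U|\le C\alpha\eta G\le CaG$. □

The condition $n\ge3$ is essential in the next lemma: the reduced sample must be able to have a point on each side of $x$.

**LEMMA 3.6** For $n\ge3$, we have $nE_{n-1}[h\,d(0)^2]\ge cG$.

**PROOF** Condition on $N$, with $N,K\ge1$. The observations on the two sides of $0$ are independent. So, with probability at least $1/64$, both $\bar Y\ge e/2$ and $T\ge sK/(4n)$.

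By Markov's inequality, $\bar Y\le256q$ except with probability at most $1/256$. In that case (2.1) gives $\nu\le1+N(-256q)$. The conditional mean of $N(-256q)-N$ is at most $Ck$. This follows from (3.3) if $p\ge1/2$, and from $n\le2k$ otherwise.

Hence, with probability at least $1/128$, the two lower bounds hold together with $\nu\le C(k+N)$. On this event,

$$\min\{a,\nu^{-1/3}\}\ge\frac{c\alpha k}{k+N},\qquad \min\{\rho,T\}\ge cs\,\frac N{k+N}\,\frac Kn,\qquad d(0)\ge\frac{e}{2(k+N)} .$$

By (3.5) and Jensen's inequality,

$$nE_{n-1}[h\,d(0)^2]\ge c\alpha se^2k\,E_{n-1}\frac{NK}{(k+N)^4}\ge c\alpha se^2k\,\frac{(n-1)(n-2)s}{(2k)^4}\ge cG.\qquad\square$$

**PROOF OF THEOREM 2.1** We first show that $R(e_n)-R(\tilde e_a)\ge cG$ for all $a\le a_0$, with absolute constants $a_0$ and $c$. Suppose not. Then there is a sequence of choices of $(a,n,F,x)$ with $a\to0$ and

$$\limsup\,\{R(e_n)-R(\tilde e_a)\}/G\le0. \tag{3.13}$$

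Since $ns\alpha^3\le\eta\le p$, we may assume that $ns\alpha^3$ converges.

If the limit is zero, then (3.9) and (3.10) give $n^2E_{n-2}\Phi^2=o(G)$. Lemmas 3.5 and 3.6 then contradict (3.13).

Suppose the limit is positive. Then $p$, $\eta$ and $k\alpha^3$ are bounded away from zero, so $k\to\infty$ and $k\alpha\to\infty$. By (3.2), the numbers $s$, $q$ and $e$ have the same order. Take $m=n-1$. Chebyshev's inequality gives

$$N/(nq)\xrightarrow{p}1,\qquad \bar Y/e\xrightarrow{p}1,\qquad T\le p^2+o_p(1).$$

Since $e\le q$, we obtain $h=O_p(\alpha q)$ and

$$\frac{nh^3}{s^2}\le\frac{n\min\{\bar Y,T\}^3}{Ns^2}\le\frac{\min\{q,p^2\}^3}{p^2q^3}+o_p(1)\le4+o_p(1). \tag{3.14}$$

By (3.1), Chebyshev's inequality and the monotonicity of $N(\cdot)$, we have $N(y)=N-ny+o_p(k\alpha)$ uniformly on $I$. Consequently, uniformly on $I$,

$$N(y)/N=1-y/q+o_p(\alpha),\qquad S(y)/S=1-y/e+o_p(\alpha).$$

It follows that

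$$\frac{d(y)f(y)}{d(0)}=1+y\zeta(y)+o_p(\alpha),\qquad \zeta(y)=\frac2q-\frac1e+\frac{f(y)-1}{F(y)-p}. \tag{3.15}$$

By Lemma 3.2, the last fraction lies in $[-1/q,1/p]$. So (3.2) gives $|\zeta|\le1/s$. Since $\kappa$ is odd and $\int|u\kappa(u)|\,du=1/6$,

$$|\Phi|\le h\,d(0)\{h/(6s)+o_p(\alpha)\}.$$

Together with (3.14), this gives $n\Phi^2\le\{1/9+o_p(1)\}\,h\,d(0)^2$. The variables $n\Phi^2/b$ and $h\,d(0)^2/b$ are bounded in $L^2$, by Lemma 3.3, (3.6) and (3.9). Hence

$$nE_{n-1}\Phi^2\le\tfrac19E_{n-1}[h\,d(0)^2]+o(b).$$

To pass to $m=n-2$, compare binomial probabilities to get

$$E_{n-2}\Phi^2=E_{n-1}\Big[\frac N{(n-1)q}(\Phi^-)^2\Big].$$

The weight $N/((n-1)q)$ tends to $1$ in $L^2$, and Lemma 3.4 gives $n(\Phi-\Phi^-)^2\preceq b/k$. So $nE_{n-2}\Phi^2=nE_{n-1}\Phi^2+o(b)$. Lemma 3.5 now yields

$$R(e_n)-R(\tilde e_a)\ge\big(\tfrac13-\tfrac19\big)\,nE_{n-1}[h\,d(0)^2]+o(G).$$

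By Lemma 3.6, this again contradicts (3.13).

From here on, $N$ is the number of survivors in the full sample. The residual variance is at most $e^2$, so (3.4) gives

$$R(e_n)\le e^2E[1/\max\{N,1\}]\le Ce^2/k .$$

Thus $G\ge c\alpha\eta^2R(e_n)$. Since $\alpha\ge ak^{-1/3}$, part (i) follows.

For (ii), let $l=a_0^{-3}$. The estimators $\tilde e_1$ and $\tilde e_{a_0}$ agree when $N\ge l$, and both lie between $0$ and $2\max_i(Y_i)_+$. Their risks therefore differ by at most $Ce^2P(N<l)$. Let $nq\ge2l+2$, and let $B$ be binomial $(n-2,q)$. Then (3.4) gives

$$P(N<l)\le Cn^{-2}E[(n-N)(n-N-1);N<l]\le Cp^2P(B<l)\le Cp^2k^{-2}.$$

The gain of $\tilde e_{a_0}$ is at least $ce^2p^2k^{-4/3}$. This proves (ii) for $k_0$ large enough. □

**PROOF OF THEOREM 2.2** As in second-order minimax theory (Golubev and Levit, 1996), we perturb a density along a continuous approximation to the influence function.

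Put $\varepsilon=(nq)^{-1/3}$. By enlarging $C$, we may assume that $\varepsilon$ is small. The ratio of risks is scale free, so we may take $x=1/q-1\ge1$. We use the coordinate $y=\text{age}-x$.

Define two continuous piecewise linear functions on $(-x,\infty)$, with knots at $-\varepsilon$ and $0$.

* The function $\phi$ has successive slopes $0$, $-1/2$ and $-1$, and $\phi(0)=0$.
* The function $\psi$ equals $0$ for $y\le-\varepsilon$ and $y-1$ for $y\ge0$.

For $|t|\le\varepsilon/4$, let $f_t$ be the density proportional to $\exp(\phi+t\psi)$. The slopes of $\log f_t$ are $0\ge-1/2-t/\varepsilon\ge-1+t$, so $f_t$ is log-concave.

The probability of surviving to age $x$ is $q_t=q(1+O(\varepsilon))$. The residual life is exponential with mean $e_t=1/(1-t)$. The interval $[-\varepsilon,0]$ has probability $O(q\varepsilon)$. So the Fisher information satisfies

$$i(t)\le E_t\psi^2\le q(1+C\varepsilon).$$

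Take the prior density $(4/\varepsilon)\cos^2(2\pi t/\varepsilon)$ on $|t|\le\varepsilon/4$. Its information is $16\pi^2/\varepsilon^2=16\pi^2nq\varepsilon$. With $\mathbb E$ denoting the prior mean, the van Trees inequality (Gill and Levit, 1995) gives

$$\mathbb E\,R(\delta)\ge\frac{(\mathbb E\,de_t/dt)^2}{n\,\mathbb E\,i(t)+16\pi^2/\varepsilon^2}\ge\frac{1-C\varepsilon}{nq}.$$

On the other hand, for every $t$,

$$R(e_n)=e_t^2\,E\frac1{\max\{N,1\}}\le e_t^2\,E\left[\frac1{N+1}+\frac3{(N+1)(N+2)}\right]\le\frac{1+C\varepsilon}{nq}.$$

So some $f_t$ has the required property. □

The last two theorems use the differential inequality method of Karlin (1958). We include the short argument. Let $Q_{\theta,\beta}$ be the law on $(0,\beta)$ with density proportional to $\exp(\theta y)$, and let $\mu_{\theta,\beta}$ be its mean.

**LEMMA 3.7** (i) Suppose that $u$ is continuously differentiable on an open interval and that $u'\le-wu^2$. If $w$ is positive, continuous and nonintegrable at both ends of the interval, then $u\equiv0$.

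(ii) Fix $\beta$. Let $Y_1,\dots,Y_j$ be a sample from $Q_{\theta,\beta}$ with average $\bar Y$. Let $Z$ be independent of the sample, with a law not depending on $\theta$. If a statistic $\delta(Y_1,\dots,Y_j,Z)$ estimates $\mu_{\theta,\beta}$ with MSE at most that of $\bar Y$ for all real $\theta$, then $\delta=\bar Y$ almost surely.

**PROOF** (i) The function $u$ is nonincreasing, and $(1/u)'\ge w$ wherever $u\ne0$. If $u(t_0)>0$, then $0<1/u(t)\le1/u(t_0)-\int_t^{t_0}w$ for all $t<t_0$, which is impossible. If $u(t_0)<0$, argue in the same way to the right of $t_0$.

(ii) Let $g=\delta-\bar Y$ and $u(\theta)=E_\theta g$. The difference of the risks is $2u'(\theta)/j+E_\theta g^2\le0$. Hence $u'\le-ju^2/2$. By (i), $u\equiv0$, and so $E_\theta g^2=0$. □

**PROOF OF THEOREM 2.3** We use the coordinate $y=\text{age}-x$. Put $g=\delta(x)-e_n(x)$, and let $K$ be the number of failures by age $x$.

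(i) The laws $Q_{\theta,\beta}$ are log-concave, so Lemma 3.7 gives $g=0$ almost everywhere on $\{K=0\}$. Under the uniform law on $(-x,\beta)$ we have $R(e_n)\le\beta^2$. Letting $\beta\to0$ gives $g=0$ almost everywhere on $\{K=n\}$. This settles $n=1$.

For $n=2$, take the density proportional to $\exp(y)$ on $(-x,\beta)$. Given $K=1$, let $Y$ be the survivor. The position and the label of the other observation are independent of $Y$, and their law does not depend on $\beta$. So $\bar g(y)=E(g\mid K=1,Y=y)$ does not depend on $\beta$. The hypothesis says that

$$E[\,2(Y-\mu_{1,\beta})\bar g(Y)+g^2\mid K=1\,]\le0\qquad\text{for all }\beta>0. \tag{3.16}$$

Put

$$D_j(\beta)=\int_0^\beta(\beta-y)^j\exp(y)\,dy,\qquad u(\beta)=\frac1{D_1(\beta)}\int_0^\beta(\beta-y)\bar g(y)\exp(y)\,dy .$$

Since $D_1'=D_0$ and $\beta-\mu_{1,\beta}=D_1/D_0$,

$$\int_0^\beta(y-\mu_{1,\beta})\bar g(y)\exp(y)\,dy=\frac{D_1^2}{D_0}\,u' .$$

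By the Cauchy–Schwarz inequality, $\int_0^\beta\bar g(y)^2\exp(y)\,dy\ge D_1^2u^2/D_2$. Thus (3.16) implies $u'\le-u^2D_0/(2D_2)$.

Now $D_0/D_2\sim3/\beta^2$ as $\beta\to0$, and $D_0/D_2\to1/2$ as $\beta\to\infty$. By Lemma 3.7, $u\equiv0$. Then (3.16) gives $g=0$ almost everywhere on $\{K=1\}$.

(ii) We proceed by induction on the value of $K$, in the spirit of the stepwise Bayes argument of Cohen and Kuo (1985). Mix the uniform law on $(-x,0)$, with weight $\varepsilon$, and $Q_{\theta,\beta}$, with weight $1-\varepsilon$. The failure rate increases on each piece. Its left limit at $0$ is $\varepsilon/(x(1-\varepsilon))$, while its right limit is positive and does not depend on $\varepsilon$. So A1 and A2 hold for small $\varepsilon$, and then

$$\sum_{j=0}^n\binom nj\varepsilon^j(1-\varepsilon)^{n-j}\Delta_j(\theta,\beta)\le0 .$$

Here $\Delta_j$ is the difference of the conditional risks given $K=j$. It is finite and does not depend on $\varepsilon$.

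Suppose that $g=0$ almost everywhere on $\{K<j\}$. Dividing by $\varepsilon^j$ and letting $\varepsilon\to0$ gives $\Delta_j(\theta,\beta)\le0$ for all $\theta$ and $\beta$.

If $j<n$, apply Lemma 3.7(ii), with $Z$ recording the early failures and their labels. If $j=n$, the inequality reads $E[(g-\mu_{\theta,\beta})^2\mid K=n]\le\mu_{\theta,\beta}^2$, and we let $\beta\to0$. In both cases $g=0$ almost everywhere on $\{K=j\}$. □

**PROOF OF THEOREM 2.4** For each $x>0$, Lemma 3.7 gives $\delta(x)=e_n(x)$ almost everywhere on $\{X_{(1)}>x\}$. Using rational $x$ gives the assertion about left limits.

For right limits, fix $\theta$, $\beta$ and $0<x_1<x_2$. Let $\mu$ and $\sigma^2$ be the mean and variance of $Q_{\theta,\beta}$. For $x\in[x_1,x_2]$ and $0<t<x_1$, take the density proportional to $\exp(\theta y)$ on $(x-t,x+\beta)$. The two estimators agree on $\{K=0\}$, and the loss of $e_n(x)$ is at most $\beta^2$. Therefore

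$$E[(\delta(x)-\mu)^2\mid K=1]\le\frac{\sigma^2}{n-1}+\beta^2\frac{P(K\ge2)}{P(K=1)}. \tag{3.17}$$

The last term does not depend on $x$, and it tends to zero as $t\to0$.

Average (3.17) over $x$ uniform on $[x_1,x_2]$. Given $K=1$, let $z=X_{(1)}$, let $i$ be its label, and write $x=z+tU$. Let $Y'$ consist of the other $n-1$ observations minus $z$.

As $t\to0$, the joint density of $(z,i,U,Y')$ converges almost everywhere. Under the limit density the four components are independent, the first three are uniform, and $Y'$ is a sample from $Q_{\theta,\beta}$. The original sample is a function of $(z,i,Y')$ that does not involve $t$, and $\delta(z+tU)\to\delta(z+)$. Fatou's lemma gives, under the limit law,

$$E(\delta(z+)-\mu)^2\le\sigma^2/(n-1).$$

This holds for every $\theta$. By Lemma 3.7(ii) with $Z=(z,i)$, the limit $\delta(z+)$ equals the average of $Y'$ almost surely. That average is $e_n(z+)$. Since $\beta$, $x_1$ and $x_2$ are arbitrary, the theorem follows. □

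## 4. An Example

Let $F$ be the standard exponential distribution. Fix $a\in(0,1]$ and an age $x$ with $F(x)\ge1/2$, and let $n\to\infty$. In probability, $\rho\to\log2$, $\nu/n\to\overline F(x)/\log2$ and $T\to x-F(x)$.

Replacing $a$ by $2(n\overline F(x))^{-1/3}$ changes the estimator only on an event of exponentially small probability. So Lemma 3.5 and (3.15) apply. Here $\zeta\equiv0$, and the term in $\Phi^2$ is negligible. We obtain

$$\frac{R(e_n)}{R(\tilde e_a)}=1+\frac13\left(\frac{\log2}{n\overline F(x)}\right)^{1/3}\min\{\log2,\ x-F(x)\}+o(n^{-1/3}). \tag{4.1}$$

Table 4.1 lists the first two terms of (4.1) beside the ratios that Na, Kim and Park report for their estimator. One row is an asymptotic approximation and the other is a Monte Carlo estimate, so the table indicates magnitudes only.

**Table 4.1** Ratio of MSE for the exponential distribution, $n=100$.

| $F(x)$ | .5 | .6 | .7 | .8 | .9 |
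|---|---|---|---|---|---|
| $\tilde e_a$, approximation (4.1) | 1.015 | 1.027 | 1.048 | 1.075 | 1.095 |
| Na, Kim and Park, simulated | 1.010 | 1.021 | 1.018 | 1.024 | 1.069 |

The approximation ignores the cap $a$. Our proof does not give useful numerical values of $a_0$ and $k_0$, and we do not know whether the uncapped estimator $\tilde e_1$ dominates $e_n$ at all ages for every $n\ge3$.

## REFERENCES

[1] Abdous, B. and Berred, A. (2005), "Mean Residual Life Estimation," *Journal of Statistical Planning and Inference*, Vol. 132, pp. 3-19.

[2] Bagnoli, M. and Bergstrom, T. (2005), "Log-Concave Probability and Its Applications," *Economic Theory*, Vol. 26, pp. 445-469.

[3] Barlow, R.E. and Proschan, F. (1975), *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston, New York.

[4] Brown, L.D. (1988), "Admissibility in Discrete and Continuous Invariant Nonparametric Estimation Problems and in Their Multinomial Analogs," *The Annals of Statistics*, Vol. 16, pp. 1567-1593.

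[5] Chaubey, Y.P. and Sen, P.K. (1999), "On Smooth Estimation of Mean Residual Life," *Journal of Statistical Planning and Inference*, Vol. 75, pp. 223-236.

[6] Cohen, M.P. and Kuo, L. (1985), "The Admissibility of the Empirical Distribution Function," *The Annals of Statistics*, Vol. 13, pp. 262-271.

[7] Dümbgen, L., Kolesnyk, P. and Wilke, R.A. (2017), "Bi-Log-Concave Distribution Functions," *Journal of Statistical Planning and Inference*, Vol. 184, pp. 1-17.

[8] Falk, M. (1983), "Relative Efficiency and Deficiency of Kernel Type Estimators of Smooth Distribution Functions," *Statistica Neerlandica*, Vol. 37, pp. 73-83.

[9] Fauzi, R.R. and Maesono, Y. (2020), "Boundary-Free Estimators of the Mean Residual Life Function by Transformation," arXiv:2005.13805.

[10] Gill, R.D. and Levit, B.Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound," *Bernoulli*, Vol. 1, pp. 59-79.

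[11] Golubev, G.K. and Levit, B.Y. (1996), "On the Second Order Minimax Estimation of Distribution Functions," *Mathematical Methods of Statistics*, Vol. 5, pp. 1-31.

[12] Guillamón, A., Navarro, J. and Ruiz, J.M. (1998), "Nonparametric Estimator for Mean Residual Life and Vitality Function," *Statistical Papers*, Vol. 39, pp. 263-276.

[13] Karlin, S. (1958), "Admissibility for Estimation with Quadratic Loss," *The Annals of Mathematical Statistics*, Vol. 29, pp. 406-436.

[14] Klotz, J.H. (1982), "Spline Smoothing Estimates of Survival," *Survival Analysis*, IMS Lecture Notes-Monograph Series, Vol. 2, pp. 14-25.

[15] Na, M.H., Kim, J.J. and Park, S.H., "Smooth Nonparametric Estimation of Mean Residual Life," Department of Statistics, Seoul National University.

[16] Read, R.R. (1972), "The Asymptotic Inadmissibility of the Sample Distribution Function," *The Annals of Mathematical Statistics*, Vol. 43, pp. 89-95.

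[17] Reiss, R.-D. (1981), "Nonparametric Estimation of Smooth Distribution Functions," *Scandinavian Journal of Statistics*, Vol. 8, pp. 116-119.

[18] Yang, G.L. (1978), "Estimation of a Biometric Function," *The Annals of Statistics*, Vol. 6, pp. 112-116.

[19] Yu, Q. (1989), "Inadmissibility of the Empirical Distribution Function in Continuous Invariant Problems," *The Annals of Statistics*, Vol. 17, pp. 1347-1359.
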